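\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bal}{\boldsymbol{\alpha}}

\begin{document}

\title{A Square-Root Law for Learning in Large Potential Games: Communication and Payoff-Based Approaches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Potential games turn the optimization of a global objective by $N$ agents into the learning of an equilibrium. We determine how the time needed for this grows with $N$. Consider finite potential games with payoffs in $[-1,1]$, fix an accuracy $\epsilon\le1/2000$, and ask for a mixed profile in which fewer than $k$ agents can gain more than $\epsilon$ by deviating. We prove that the worst-case number of rounds is $N^{1\pm o(1)}/\sqrt k$. This holds with two actions per agent when $k\le N/(2000\log^2N)$, and with $2\lceil\log^2N\rceil$ actions when $k\le N/2000$. In this sense it takes about $\sqrt N$ rounds to satisfy almost all agents and about $N$ rounds to satisfy all of them. The lower bound applies to \emph{communication-based} procedures with oracle access to the utilities, unlimited messages, and quasi-polynomially many queries per round. The upper bound is attained by a \emph{payoff-based} rule in which each agent sees only her own action and payoff. The agents share a clock and a sequence of random numbers independent of the game; the random numbers are not needed when $k\ge N^{1-o(1)}$. We also treat unconstrained games with bounded, Lipschitz continuous partial derivatives and normalized growth. There, Tatarenko's Gaussian payoff-based rule with constant parameters reduces the root mean square partial derivative to $\epsilon$ in $\sqrt N\,\mathrm{poly}(1/\epsilon)$ rounds, and no procedure has a bound of this form with a smaller power of $N$.
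\end{abstract}

\section{Introduction}
Many tasks in multi-agent systems have the form
\begin{align}\label{eq:opt}
\phi(\ba)=\phi(a_1,\ldots,a_N)\to\max,
\end{align}
where agent $i$ controls the variable $a_i$. A standard approach equips the agents with utilities that form a \emph{potential game} with potential $\phi$ \cite{MS}, and then lets them learn an equilibrium. Tatarenko \cite{Tat} studied this approach for non-concave potentials in two information settings. In the \emph{communication-based} setting the agents evaluate gradients of their utilities and exchange messages. In the \emph{payoff-based} setting they observe only the outcome of their own play. Her analysis is asymptotic, as are those of \cite{MYAS,HCM} for finite games. Her simulations show that learning slows down as $N$ grows, and she leaves the rates open. Two questions arise. How much of the slowdown is unavoidable? And how much of it can communication remove?

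Several upper bounds are known for finite games with bounded payoffs. They involve the range $\Delta$ of the potential, which can be of order $N$ when each utility is of order one. At fixed accuracy and with a fixed number of actions, the coordinated sampling scheme of \cite{SMB} takes $\tilde O(N\Delta)$ rounds. Cen, Chen, and Chi \cite{CCC} obtain $\tilde O(\min\{\sqrt N,\Delta\}\Delta)$ iterations of an independent rule with exact expected payoffs, which is $\tilde O(N^{3/2})$ in the worst case. The factor $\sqrt N$ is extended to Markov potential games in \cite{ABH}.

The known lower bounds concern other problems. Exact equilibria of potential games require exponentially many queries \cite{BR20}. Particular dynamics can be very slow in potential games \cite{APPS}. In general games, exponential communication is needed even when a small constant fraction of the agents may remain unsatisfied \cite{BR16}. Approximate correlated equilibria, in contrast, need only $\Theta(\log N)$ queries \cite{GR}. We are not aware of an earlier lower bound, polynomial in $N$, for satisfying most agents of a potential game to a fixed accuracy.

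In this paper we answer both questions, up to factors $N^{o(1)}$. Suppose that the payoffs lie in $[-1,1]$ and that fewer than $k$ agents are allowed a deviation gaining more than a fixed $\epsilon\le1/2000$. We show that the optimal worst-case number of rounds is
\begin{align}\label{eq:law}
N^{1\pm o(1)}\big/\sqrt k
\end{align}
in both settings. The law holds for $k\le N/(2000\log^2N)$ with two actions, and for $k\le N/2000$ with $2\lceil\log^2N\rceil$ actions. The lower bound (Theorem~\ref{th:lower}) allows arbitrary messages and $N^{\log N}$ queries to the utilities per round. The upper bound (Theorem~\ref{th:upper}) uses one payoff per agent and round, a common clock, and common random numbers. Thus communication and parallel queries together save at most a factor $N^{o(1)}$ in the worst case. For a normalized class of the unconstrained problems of \cite{Tat}, we show that the payoff-based rule of that paper, run with constant parameters, has the optimal power of $N$ among bounds polynomial in $1/\epsilon$ (Theorem~\ref{th:cont}).

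The lower bound is the main result. It uses the method of hiding random directions that can be discovered only one after another. This method goes back to Nemirovski \cite{Nem} and was developed for non-convex problems in \cite{CDHS,ZHTS}. The existing chains of hidden directions do not give \eqref{eq:law}. If each direction is carried by its own $k$ agents, there is room for only $N/k$ directions. If the same agents carry many directions, then many links of the chain can be active at once, and the payoffs become large. We replace the chain by a tree in which a node, once discovered and moved far enough, switches off its whole subtree. At every point only polylogarithmically many nodes of a tree are then active, and roughly $k$ agents can carry roughly $\sqrt k$ directions. The hiding of a large-scale direction behind a small-scale search was suggested by a construction of Kornowski and Shamir \cite{KS}, and the recursion resembles Bennett's pebbling strategy \cite{Ben}.

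For the upper bound, the difficulty is that the safe step size depends on how many agents are moving, which no agent can observe. We let each agent measure her own share of the change in the potential, in the manner of Aumann and Shapley \cite{AS}, and adapt her step multiplicatively, as in \cite{RB}. We also use the relative entropy estimate from \cite{CCC}.

Section~\ref{sec:prel} collects the probabilistic tools, and Section~\ref{sec:model} defines the games and the information settings. The lower bound is proved in Section~\ref{sec:comm} and the upper bound in Section~\ref{sec:pay}. Section~\ref{sec:cont} applies the results to unconstrained optimization, and Section~\ref{sec:concl} lists open questions.

\textbf{Notation:} We write $[N]=\{1,\ldots,N\}$. The Euclidean norm is $\|\cdot\|$, the dot product is $(\cdot,\cdot)$, and logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. ``Large $N$'' means that $N$ exceeds an absolute constant. The symbol $\tilde O$ hides logarithmic factors.

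\section{Preliminaries}\label{sec:prel}
\subsection{Concentration Inequalities}
We use the following standard facts; see \cite{BLM}.
\begin{enumerate}[(P1)]
\item (Hoeffding.) If $Y$ is a sum of $n$ independent variables with values in $[-1,1]$, then $\Pr\{|Y-\E Y|>y\}\le2e^{-y^2/(2n)}$. If $Y_1,\ldots,Y_M$ are such sums, with any joint distribution, then $\E\max_u|Y_u-\E Y_u|\le\sqrt{2n\log(2M)}$.
\item (Bernstein.) Let $\bar Y$ be the average of $\ell$ independent copies of $Y$, where $|Y|\le L$ and $\E Y^2\le L$. Then $\Pr\{|\bar Y-\E Y|>y\}\le2e^{-\ell y^2/(4L)}$ for $0<y\le1$.
\item (Gaussian Poincar\'e inequality.) If $h:\R^N\to\R$ is $1$-Lipschitz and $\bxi$ is a standard Gaussian vector, then $h(\bmu+\sigma\bxi)$ has variance at most $\sigma^2$.
\end{enumerate}

\subsection{Stability of Product Distributions}
The next lemma is a version of \cite[Lemma 4.2]{CCC}.

\begin{lem}\label{lem:prod}
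Let $\bx=(x_i)$ and $\bx'=(x_i')$ be product distributions on a finite product set, and suppose that all entries of each $x_i$ are at least $\nu>0$. If $|h|\le1$, then
\[
|\E_{\bx}h-\E_{\bx'}h|\le\Big(\frac2\nu\sum_i\|x_i-x_i'\|^2\Big)^{1/2}.
\]
\end{lem}
\begin{IEEEproof}
By Pinsker's inequality and additivity of relative entropy, the left side is at most $(2\sum_i\mathrm{KL}(x_i'\|x_i))^{1/2}$. The inequality $\log y\le y-1$ gives $\mathrm{KL}(x_i'\|x_i)\le\sum_b(x_i'(b)-x_i(b))^2/x_i(b)$.
\end{IEEEproof}

\section{Game-Theoretic Setting}\label{sec:model}
\subsection{Potential Games and Approximate Equilibria}
A game with action sets $A_i$ and utilities $U_i$, $i\in[N]$, has the \emph{potential} $\phi$ if, for every $i$, the difference $U_i(\ba)-\phi(\ba)$ does not depend on $a_i$. Until Section~\ref{sec:cont} we work under the following assumption alone.

\begin{assumption}\label{as:fin}
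The game has a potential, $N\ge2$, each agent has at most $m$ actions, and $|U_i|\le1$ for all $i$.
\end{assumption}

Changing one action at a time shows that $\max\phi-\min\phi\le2N$.

A \emph{mixed profile} $\bx=(x_1,\ldots,x_N)$ is a product distribution on the joint actions. Let $V_i(\bx)$ be the vector with entries $V_i(b;\bx)=\E_{\bx}U_i(b,a_{-i})$, $b\in A_i$. The \emph{regret} of agent $i$ is
\[
R_i(\bx)=\max_{b\in A_i}V_i(b;\bx)-\E_{\bx}U_i\in[0,2].
\]

\begin{defn}
For an integer $k\ge1$, the profile $\bx$ is an \emph{$(\epsilon,k)$-equilibrium} if fewer than $k$ agents have $R_i(\bx)>\epsilon$.
\end{defn}

For $k=1$ this is an $\epsilon$-Nash equilibrium. For $k$ proportional to $N$ it is the weak approximate equilibrium of \cite{BPR}.

\subsection{Information in the System}
\begin{defn}\label{def:comm}
In round $t=1,2,\ldots$ a \emph{communication-based procedure} proposes a mixed profile $\bx(t)$ and selects a set $Q_t$ of at most $N^{\log N}$ joint actions. Both may depend on a random seed and on all earlier answers. The answer in round $t$ consists of the values $U_i(\ba)$ for all $i\in[N]$ and $\ba\in Q_t$.
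\end{defn}

All information is pooled after each round, so this covers every communication graph and every message protocol. Within one round, sampling gives the expected payoffs of polynomially many mixed profiles to any inverse polynomial precision. The essential restriction is that the utilities are known through evaluations and are not given in closed form.

\begin{defn}\label{def:pay}
In each round of a \emph{payoff-based procedure}, every agent draws an action from a mixed strategy and observes her own payoff. Her strategy depends only on her own past actions and payoffs, the round number, and parameters fixed in advance. The procedure uses \emph{common random numbers} if the strategies may also depend on a shared sequence of independent uniform variables on $[0,1]$, independent of the game.
\end{defn}

A payoff-based procedure is a special case of Definition~\ref{def:comm}. Its proposal is the profile being played, and its only query is the realized joint action.

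\section{Communication-Based Procedures}\label{sec:comm}
\subsection{Communication-Based Procedures: Lower Bound}
Put
\begin{align}\label{eq:Tk}
\epsilon_0=\frac1{2000},\qquad T_k=\frac{N}{k^{1/2+3/\log\log N}\,\log^{14}N}.
\end{align}
Uniformly in $1\le k\le N$, we have $T_k=N^{1-o(1)}/\sqrt k$.

\begin{thm}\label{th:lower}
Let $N$ be large, and let $d,k$ be positive integers with
\begin{align}\label{eq:range}
k\le\epsilon_0N\min\{1,\,d/\log^2N\}.
\end{align}
There is a random game satisfying Assumption~\ref{as:fin} with $m=2d$ that has the following property. For every communication-based procedure, with probability at least $1-1/N$, none of the proposals $\bx(t)$, $t\le T_k$, is an $(\epsilon_0,k)$-equilibrium.
\end{thm}

\begin{rem}
The probability is over the game and the seed. By averaging, each procedure fails with probability at least $1-1/N$ on some fixed game. Pure profiles are mixed profiles, so the bound also applies to finding a pure Nash equilibrium, that is, a local maximizer of $\phi$ with respect to unilateral changes.
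\end{rem}

\subsection{A Hierarchical Objective Function}\label{subsec:f}
Fix integers $K\ge2$, $J\ge0$, and $P\ge1$. Take $P$ complete ordered $K$-ary trees of height $J$, with roots $o_1,\ldots,o_P$. Number their nodes $1,\ldots,M$, tree after tree, in \emph{post-order}: the subtrees of a node are listed from left to right, followed by the node itself. In particular, $o_P=M$.

Leaves have height $0$. A node $v$ of height $h$ has the \emph{scale}
\[
r_v=q^h,\qquad q=200K.
\]
We partition each tree into $KJ+1$ \emph{slots}. The root forms one slot. For $0\le h<J$ and $l\in[K]$, the nodes of height $h$ that are $l$th children form another.

Fix a nondecreasing $C^\infty$ function $\omega$ with $\omega=0$ on $(-\infty,0]$, $\omega=1$ on $[1,\infty)$, and $\omega'\le2$. For each node $v$ define four smooth functions of the coordinate $z_v$ of $\bz\in\R^M$:
\begin{align*}
\chi_v&=1-\omega(|z_v|/r_v-2), &
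\psi_v&=\omega(|z_v|/r_v-3),\\
\beta_v&=\frac{z_v}{100}\big(1-\omega(|z_v|-2)\big), &
D_v&=\int_0^{z_v}\omega(|y|-1)\big(1-\omega(|y|/r_v-4)\big)\,dy.
\end{align*}
They have the following properties.
\begin{itemize}
\item $\chi_v=1$ for $|z_v|\le2r_v$, and $\chi_v=0$ for $|z_v|\ge3r_v$.
\item $\psi_v=0$ for $|z_v|\le3r_v$, and $\psi_v=1$ for $|z_v|\ge4r_v$. Both $\chi_v$ and $\psi_v$ take values in $[0,1]$ and have derivatives bounded by $2/r_v$.
\item $|\beta_v|\le0.03$ and $|\beta_v'|\le0.07$. Also $\beta_v'=1/100$ for $|z_v|\le2$, and $\beta_v=0$ for $|z_v|\ge3$.
\item $|D_v|\le5r_v$ and $0\le D_v'\le1$. Also $D_v'=1$ for $2\le|z_v|\le4r_v$, and $D_v'=0$ if $|z_v|\le1$ or $|z_v|\ge5r_v$.
\end{itemize}

For a leaf $v$ let $F_v=\beta_v$. For a node $v$ with children $c_1,\ldots,c_K$ let
\begin{align}\label{eq:F}
F_v=\chi_vG_v+\beta_v\psi_{c_K},\qquad
G_v=\sum_{l=1}^K\big(D_{c_l}+\psi_{c_1}\cdots\psi_{c_{l-1}}F_{c_l}\big).
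\end{align}
Finally, with the convention $\psi_{o_0}=1$, let
\begin{align}\label{eq:f}
f=\sum_{p=1}^P\big(D_{o_p}+\psi_{o_{p-1}}F_{o_p}\big).
\end{align}

Informally, the term $\beta_v$ creates a slope at $z_v=0$ only after the preceding node has been completed. The ramp $D_v$ then carries $z_v$ up to its own scale. On the way, $\chi_v$ switches off the subtree of $v$, and after that $\psi_v$ opens the next node. The ratio $q$ is large enough for the ramp to pay for both switches.

\begin{lem}\label{lem:f}
The function $f$ is $C^\infty$, and the following hold for all $\bz,\bz'\in\R^M$.
\begin{enumerate}[(a)]
\item For every node $u$ we have $|\partial_uf(\bz)|\le2$, and $\partial_uf(\bz)=0$ if $|z_u|\ge5r_u$. Each slot contains at most one node with $\partial_uf(\bz)\ne0$.
\item For each tree $\mathcal T$,
\[
\sum_{u\in\mathcal T}|\partial_uf(\bz)-\partial_uf(\bz')|\le CK^2(J+1)\|\bz-\bz'\|_\infty .
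\]
\item If $|z_M|\le1$, then $\partial_uf(\bz)\ge1/100$ for some node $u$.
\item If $t\in[M]$ and $|z_u|\le1$ for all $u\ge t$, then $f(\bz)=f(z_1,\ldots,z_t,0,\ldots,0)$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
The function $F_v$ depends only on the coordinates in the subtree of $v$. It vanishes, together with all its derivatives, when $|z_v|\ge3r_v$. Hence the product $\psi_{c_1}\cdots\psi_{c_{l-1}}F_{c_l}$ vanishes with all its derivatives unless
\[
|z_{c_j}|>3r_{c_j}\ \text{ for all } j<l,\qquad |z_{c_l}|<3r_{c_l}.
\]
These conditions exclude each other for different $l$. Therefore:
\begin{quote}
$(*)$ At any point, at most one of the $K$ products in $G_v$ has a nonzero value or a nonzero derivative of any order.
\end{quote}

\emph{Part (a).} We first show by induction that $|F_v|\le r_v/16$. This is clear for leaves. For an internal node, $(*)$ gives
\[
|G_v|\le\Big(5K+\frac1{16}\Big)\frac{r_v}{200K}\le\frac{r_v}{32},
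\]
and $|\beta_v|\le r_v/32$ completes the step. It follows that, for every node,
\begin{align}\label{eq:own}
|\partial_vF_v|\le\frac1{16}+0.07\le\frac17 .
\end{align}

Now let $c$ be a child of $v$. Apart from $D_c$, the coordinate $z_c$ enters $F_v$ in three ways. Through $F_c$ it contributes at most $1/7$ to the derivative. Through the factor $\psi_c$ in the later products it contributes at most $(2/r_c)(r_c/16)=1/8$, by $(*)$. Through $\beta_v\psi_{c_K}$ it contributes at most $0.06$. The first two estimates also apply to a root $o$ in \eqref{eq:f}. Thus
\begin{align}\label{eq:child}
|\partial_cF_v-\chi_vD_c'|\le\frac12,\qquad |\partial_of-D_o'|\le\frac12 .
\end{align}
If $u$ lies strictly below $c_l$, then
\[
\partial_uF_v=E_l\,\partial_uF_{c_l},\qquad E_l=\chi_v\psi_{c_1}\cdots\psi_{c_{l-1}}\in[0,1],
\]
and by $(*)$ such derivatives can be nonzero for only one $l$. By induction, $|\partial_uF_v|\le2$ for all $u$, and all nodes of a given height with $\partial_uF_v\ne0$ are siblings.

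For a non-root node $u$ of the $p$th tree, $\partial_uf=\psi_{o_{p-1}}\partial_uF_{o_p}$. Siblings lie in different slots, so the bound and the claim about slots follow. If $|z_u|\ge5r_u$, all four functions of $z_u$ have zero derivative, and so $\partial_uf=0$.

\emph{Part (b).} Write $[F]_1=\sup_{\bz}\sum_u|\partial_uF|$ and $[F]_2=\sup_{\bz}\sum_{u,w}|\partial_u\partial_wF|$. Let $v$ have height $h\ge1$, and let $r=q^{h-1}\ge h$ be the scale of its children. The proof of (a) gives $[F_{c_l}]_1\le2Kh$. The function $E_l$ has at most $K$ factors, so $[E_l]_1\le2K/r$ and $[E_l]_2\le CK^2/r^2$. By the product rule,
\[
[E_lF_{c_l}]_2\le[F_{c_l}]_2+2\cdot\frac{2K}{r}\cdot2Kh+\frac{CK^2}{r^2}\cdot\frac r{16}\le[F_{c_l}]_2+CK^2 .
\]
Also $[\chi_vD_{c_l}]_2\le C$ and $[\beta_v\psi_{c_K}]_2\le C$. Using $(*)$, we get
\[
[F_v]_2\le\max_l\,[F_{c_l}]_2+CK^2 .
\]
For a leaf, $[F_v]_2\le C$. Hence $[F_{o_p}]_2\le CK^2(J+1)$. One more use of the product rule gives a bound of the same form for each summand of \eqref{eq:f}. The coordinates of the $p$th tree occur only in summands $p$ and $p+1$. Integration along the segment from $\bz$ to $\bz'$ proves (b).

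\emph{Part (c).} We claim that if $|z_v|\le2$, then $\partial_uF_v\ge1/100$ for some $u$ in the subtree of $v$. For a leaf, take $u=v$. For an internal node, note that $\chi_v=1$ and $\chi_v'=0$. If all children satisfy $|z_c|\ge4r_c$, then $\partial_vF_v=\beta_v'=1/100$. Otherwise let $c$ be the first child with $|z_c|<4r_c$. There are two cases.
\begin{itemize}
\item If $|z_c|>2$, then $D_c'=1$, and \eqref{eq:child} gives $\partial_cF_v\ge1/2$.
\item If $|z_c|\le2$, then $\psi_c$ vanishes near $\bz$, while the factors $\psi$ of the earlier children equal $1$. For $u$ in the subtree of $c$ we get $\partial_uF_v=\partial_uD_c+\partial_uF_c\ge\partial_uF_c$, and the induction hypothesis applies.
\end{itemize}
This proves the claim. If $|z_M|\le1$, there is a first root $o$ with $|z_o|<4r_o$. The same two cases, with $f$ and $o$ in place of $F_v$ and $c$, prove (c).

\emph{Part (d).} The set of points with $|z_u|\le1$ for all $u\ge t$ is convex. It suffices to show that $\partial_uf=0$ on this set for each $u>t$. There $D_u'=\chi_u'=\psi_u'=0$. So, in the expansion of \eqref{eq:F}--\eqref{eq:f} as a sum of products, only the product containing $\beta_u$ can contribute.

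This product contains the factor $\psi_{u-1}$. Indeed, if $u$ is internal, then $u-1$ is its last child. If $u$ is a leaf, regard the roots as siblings, and let $v$ be the lowest node among $u$ and its ancestors that has a preceding sibling. Then $u-1$ is the sibling just before $v$, and $F_v$ enters $f$ multiplied by $\psi_{u-1}$. Since $u-1\ge t$, this factor is zero.
\end{IEEEproof}

\subsection{Proof of the Main Result}\label{subsec:game}
We now turn $f$ into a game. Set
\[
K=\lfloor\log N\rfloor,\qquad n=\max\{1000k,\,K^{10}\},\qquad \tau=K^4\sqrt n,
\]
and let $J\ge0$ be the largest integer with $q^J\le\sqrt n/K^5$. For large $N$,
\begin{align}\label{eq:par}
\tau q^J\le n/K,\qquad J+1\le K,\qquad KJ+1\le K^2/2 .
\end{align}
Split the slots of each tree into $B=\lceil(KJ+1)/d\rceil$ bundles of at most $d$ slots. Then $B\le\max\{1,K^2/d\}$, and \eqref{eq:range} gives $nB\le N$ for large $N$. Take $P=\lfloor N/(nB)\rfloor$ trees.

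The number of nodes satisfies $M\le2PK^J\le2N$. For a lower bound, note that $P\ge N/(2nK^2)$ and $q^J>\sqrt n/(200K^6)$. Since $q\ge\log N$ and $q^J\le\sqrt n$, we also have $200^J\le n^{3/\log\log N}$. Using $n\le K^{10}k$, we obtain for large $N$
\begin{align}\label{eq:M}
M\ge\frac{Pq^J}{200^J}\ge\frac{N}{400K^8\,n^{1/2+3/\log\log N}}\ge\frac{cN}{K^{13}\,k^{1/2+3/\log\log N}}\ge T_k .
\end{align}

Give each bundle of each tree its own \emph{team} of $n$ agents, with the teams disjoint. Label the slots within a bundle by distinct elements of $[d]$. A node $u$ inherits a team $I_u$ and a label $j_u$ from its slot. Agents outside the teams have no influence on the game.

Each agent has the action set $A_i=\{\pm e_1,\ldots,\pm e_d\}\subset\R^d$. Its convex hull $\mathcal B$ is the unit ball of the $\ell_1$ norm. Let $\theta_{ui}$, for $u\in[M]$ and $i\in I_u$, be independent uniform signs. For $\ba\in(\R^d)^N$ define
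\begin{align}\label{eq:game}
z_u(\ba)=\frac1\tau\sum_{i\in I_u}\theta_{ui}\,a_{i,j_u},\qquad
\phi(\ba)=\frac\tau2f(\bz(\ba)),\qquad
U_i(\ba)=\phi(\ba)-\phi(0,a_{-i}).
\end{align}
These are wonderful life utilities \cite{WT}, and $\phi$ is a potential for them.

Let $g_i(\ba)\in\R^d$ be the gradient of $\phi$ with respect to $a_i$. Its $j$th coordinate is
\begin{align}\label{eq:g}
g_{ij}(\ba)=\frac12\sum_{u:\ i\in I_u,\ j_u=j}\theta_{ui}\,\partial_uf(\bz(\ba)).
\end{align}
The sum is empty or runs over one slot. Hence Lemma~\ref{lem:f}(a),(b) gives
\begin{align}\label{eq:gb}
\|g_i(\ba)\|_\infty\le1,\qquad
\|g_i(\ba)-g_i(\ba')\|_\infty\le CK^3\|\bz(\ba)-\bz(\ba')\|_\infty .
\end{align}
Since
\begin{align}\label{eq:int}
U_i(b,a_{-i})=\int_0^1\big(g_i(sb,a_{-i}),b\big)\,ds,
\end{align}
we have $|U_i|\le1$ on $\mathcal B^N$. So Assumption~\ref{as:fin} holds for every choice of the signs.

The next lemma shows that there is no approximate equilibrium while the last coordinate is small.

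\begin{lem}\label{lem:regret}
Let $N$ be large, $\bar\ba\in\mathcal B^N$, and $|z_M(\bar\ba)|\le1$. Then there is a team $I$ with
\begin{align}\label{eq:team}
\|g_i(\bar\ba)\|_\infty\ge\frac1{200}\ \text{ for all } i\in I,\qquad
\sum_{i\in I}\big(g_i(\bar\ba),\bar a_i\big)\le\frac{6n}K .
\end{align}
Moreover, no mixed profile with mean $\bar\ba$ is an $(\epsilon_0,k)$-equilibrium.
\end{lem}
\begin{IEEEproof}
Put $\bar\bz=\bz(\bar\ba)$. Take a node $u$ from Lemma~\ref{lem:f}(c), and let $I=I_u$. No other node in the slot of $u$ has a nonzero derivative. So \eqref{eq:g} gives $|g_{i,j_u}(\bar\ba)|\ge1/200$ for all $i\in I$. By Lemma~\ref{lem:f}(a) and \eqref{eq:par},
\[
\sum_{i\in I}\big(g_i(\bar\ba),\bar a_i\big)
=\frac\tau2\sum_{w:\,I_w=I}\bar z_w\,\partial_wf(\bar\bz)
\le5\tau\Big(q^J+K\sum_{h<J}q^h\Big)\le6\tau q^J\le\frac{6n}K .
\]

Now let $\ba$ be drawn from a mixed profile $\bx$ with mean $\bar\ba$. By (P1),
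\[
\E\|\bz(\ba)-\bar\bz\|_\infty\le\frac{\sqrt{2n\log(2M)}}{\tau}\le CK^{-7/2}.
\]
Replacing $a_i$ by another point of $\mathcal B$ changes each coordinate of $\bz(\ba)$ by at most $2/\tau$. Hence \eqref{eq:gb} and \eqref{eq:int} give
\[
\big|V_i(b;\bx)-(g_i(\bar\ba),b)\big|\le CK^{-1/2},\qquad b\in A_i.
\]
It follows that
\[
R_i(\bx)\ge\|g_i(\bar\ba)\|_\infty-\big(g_i(\bar\ba),\bar a_i\big)-CK^{-1/2}.
\]
By \eqref{eq:team}, the average regret in $I$ exceeds $1/400=5\epsilon_0$ for large $N$. Regrets are at most $2$. If fewer than $2\epsilon_0n$ members of $I$ had regret above $\epsilon_0$, the average would be at most $5\epsilon_0$. So at least $2\epsilon_0n=n/1000\ge k$ of them have regret above $\epsilon_0$.
\end{IEEEproof}

It remains to show that at most one node is discovered per round. For later use we allow a stronger oracle.

\begin{lem}\label{lem:hide}
Let $N$ be large. Suppose that in each round a procedure selects at most $N^{\log N}+1$ points of $\mathcal B^N$. For each selected $\ba$ it receives the value and all derivatives of $\phi$ at $\ba$ and at the points $(0,a_{-i})$, $i\in[N]$. Then, with probability at least $1-1/N$, every point selected in the first $M$ rounds satisfies $|z_M(\ba)|\le1/2$.
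\end{lem}
\begin{IEEEproof}
Let
\[
\phi^t(\ba)=\frac\tau2f\big(z_1(\ba),\ldots,z_t(\ba),0,\ldots,0\big).
\]
Consider an auxiliary run, with the same seed and signs, in which round $t$ is answered from $\phi^t$. The points selected in round $t$ of this run depend only on the seed and on the signs $\theta_{ui}$ with $u<t$. For such a point $\ba$ and any $u\ge t$, (P1) gives
\[
\Pr\{|z_u(\ba)|>1/2\}\le2e^{-\tau^2/(8n)}=2e^{-K^8/8}.
\]
There are at most $M^2(N^{\log N}+1)$ triples $(t,\ba,u)$. So with probability at least $1-1/N$, we have $|z_u(\ba)|\le1/2$ for all of them.

Assume this event, and let $\ba$ be selected in round $t$ of the auxiliary run. Since $1/\tau<1/2$, the inequalities $|z_u|<1$, $u\ge t$, hold near $\ba$ and near each point $(0,a_{-i})$. By Lemma~\ref{lem:f}(d), $\phi=\phi^t$ in these neighborhoods. All answers in the auxiliary run are therefore the true answers. By induction on $t$, the true run coincides with the auxiliary run for $M$ rounds. Taking $u=M$ finishes the proof.
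\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:lower}]
Use the random game \eqref{eq:game}. Given a communication-based procedure, let the points selected in round $t$ be those of $Q_t$ together with the mean of $\bx(t)$. The answers in Lemma~\ref{lem:hide} determine all utilities on $Q_t$, so the lemma applies. With probability at least $1-1/N$, the mean $\bar\ba$ of each of the first $M$ proposals has $|z_M(\bar\ba)|\le1/2$. By Lemma~\ref{lem:regret}, none of these proposals is an $(\epsilon_0,k)$-equilibrium. Finally, $M\ge T_k$ by \eqref{eq:M}.
\end{IEEEproof}

\section{Payoff-Based Algorithm}\label{sec:pay}
Fix $\epsilon\in(0,1]$, $k\in[N]$, a number $T$ of \emph{phases}, and a failure probability $p\in(0,1)$. Put
\[
\nu=\frac{\epsilon}{8m},\qquad \lambda=\frac{\epsilon\sqrt\nu}{32},\qquad
\ell=\Big\lceil\frac{4096}{\nu\epsilon^2}\log\frac{4NmT}p\Big\rceil,\qquad \gamma_0=\frac1{NT}.
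\]
Let $X_i$ be the set of mixed strategies of agent $i$ that give each action probability at least $\nu$. After a block of $\ell$ rounds, the agent forms a \emph{payoff estimate}. Its entry $b$ is the average over the block of
\begin{align}\label{eq:est}
\frac{U_i(\ba)\,\mathbf 1\{a_i=b\}}{x_i(b)},
\end{align}
where $x_i$ is the strategy she used in the round in question.

Algorithm~\ref{alg} uses two blocks per phase. In the first block the agent looks for a better strategy. In the second she tests whether her move is profitable on average along the path on which all agents move together.

\begin{algorithm}
\caption{Payoff-based algorithm for agent $i$}\label{alg}
\begin{algorithmic}[1]
\State Let $x_i(1)$ be uniform and $\gamma_i(1)=\gamma_0$. Repeat steps 2--6 for $t=1,\ldots,T$.
\smallskip
\State Play $x_i(t)$ for $\ell$ rounds and form the estimate $\hat V_i$.
\smallskip
\State Let $y_i$ maximize $(\hat V_i,y)$ over $y\in X_i-x_i(t)$. If $(\hat V_i,y_i)\ge\epsilon/2$, the agent is \emph{active} and $\alpha_i(t)=\gamma_i(t)$. Otherwise $\alpha_i(t)=0$.
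\smallskip
\State In each of $\ell$ rounds, read the next common random number $s$ and play $x_i(t)+s\alpha_i(t)y_i$. Form the estimate $\tilde V_i$. An active agent \emph{succeeds} if $(\tilde V_i,y_i)\ge\epsilon/4$ and \emph{fails} otherwise.
\smallskip
\State Set $x_i(t+1)=x_i(t)+\alpha_i(t)y_i$.
\smallskip
\State After a success, set $\gamma_i(t+1)=\min\{(1+\epsilon/32)\gamma_i(t),\,k^{-1/2}\}$. After a failure, set $\gamma_i(t+1)=\gamma_0$. An inactive agent keeps her step size.
\end{algorithmic}
\end{algorithm}

All step sizes lie in $[\gamma_0,k^{-1/2}]$, so all strategies played lie in $X_i$. The \emph{fixed-step version} omits steps 4 and 6 and uses $\gamma_i(t)=\lambda/\sqrt N$ throughout. It needs no common random numbers.

\subsection{Payoff-Based Algorithm: Convergence Result}
\begin{thm}\label{th:upper}
Under Assumption~\ref{as:fin}, each of the following holds with probability at least $1-p$.
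\begin{enumerate}[(a)]
\item In Algorithm~\ref{alg}, the number of phases $t\le T$ in which $\bx(t)$ is not an $(\epsilon,k)$-equilibrium is at most
\[
\frac{Cm\log^2(NT)}{\epsilon^6}\cdot\frac N{\sqrt k}.
\]
\item In the fixed-step version, this number is at most $C\sqrt m\,\epsilon^{-5/2}N^{3/2}/k$.
\end{enumerate}
\end{thm}

\begin{rem}
The theorem counts all phases spent out of equilibrium, so it gives more than a hitting time. Part (b) is essentially the argument of \cite{CCC}, adapted to sampled payoffs. It matches Theorem~\ref{th:lower} only when $k\ge N^{1-o(1)}$. Part (a) improves it by a factor $\sqrt{N/k}$, up to logarithms and the dependence on $m$ and $\epsilon$.
\end{rem}

\begin{IEEEproof}
For a phase $t$, let $\bx^s$, $s\in[0,1]$, be the profile with strategies $x_i(t)+s\alpha_i(t)y_i$. Put
\[
V_i=V_i(\bx(t)),\qquad \bar V_i=\int_0^1V_i(\bx^s)\,ds .
\]
Given the history before a block, its terms \eqref{eq:est} are independent and identically distributed. Their absolute values and second moments are at most $1/\nu$. Their mean is $V_i(b)$ in the first block and $\bar V_i(b)$ in the second. By (P2) and a union bound, with probability at least $1-p$ all estimates are accurate to $\epsilon/32$ in every entry. We work on this event. A difference of two probability vectors has $\ell_1$ norm at most $2$, so its dot product with an estimate is accurate to $\epsilon/16$.

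We record four facts.

First, let $\Phi(\bx)=\E_{\bx}\phi$. The entries of $y_i$ sum to zero, and $U_i-\phi$ does not depend on $a_i$. Differentiating $\Phi(\bx^s)$ and integrating over $s$ therefore gives
\begin{align}\label{eq:share}
\Phi(\bx(t+1))-\Phi(\bx(t))=\sum_i\alpha_i(t)\,(\bar V_i,y_i).
\end{align}

Second, $\|y_i\|^2\le2$. So Lemma~\ref{lem:prod} gives, for $|h|\le1$ and $s\in[0,1]$,
\begin{align}\label{eq:stab}
|\E_{\bx^s}h-\E_{\bx(t)}h|\le\frac{2\|\bal(t)\|}{\sqrt\nu}=\frac\epsilon{16}\cdot\frac{\|\bal(t)\|}\lambda .
\end{align}

Third, if $\|\bal(t)\|\le\lambda$, then $\|\bar V_i-V_i\|_\infty\le\epsilon/16$ by \eqref{eq:stab}. Every active agent then has
\begin{align}\label{eq:safe}
(\bar V_i,y_i)\ge\frac\epsilon2-\frac\epsilon{16}-\frac\epsilon8=\frac{5\epsilon}{16},
\end{align}
and therefore succeeds.

Fourth, an agent with $R_i(\bx(t))>7\epsilon/8$ is active. Indeed, the restriction to $X_i$ costs at most $2m\nu=\epsilon/4$. Her best estimated gain thus exceeds $7\epsilon/8-\epsilon/4-\epsilon/16>\epsilon/2$.

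\emph{Part (b).} In the fixed-step version, $\|\bal(t)\|\le\lambda$ in every phase. By \eqref{eq:share} and \eqref{eq:safe}, $\Phi$ never decreases. In a phase out of equilibrium at least $k$ agents are active, so $\Phi$ increases by at least $5\epsilon\lambda k/(16\sqrt N)$. The range of $\Phi$ is at most $2N$, and the bound follows.

\emph{Part (a): total movement.} Let $S_+$ and $S_-$ be the sums of $\alpha_i(t)$ over all successes and over all failures, respectively. A success raises $\gamma_i$ by at most $\epsilon\alpha_i(t)/32$. A failure lowers it by $\alpha_i(t)-\gamma_0$. No step size ends below its initial value, so
\[
S_-\le\frac\epsilon{32}S_++NT\gamma_0=\frac\epsilon{32}S_++1 .
\]
A success implies $(\bar V_i,y_i)\ge3\epsilon/16$, and $(\bar V_i,y_i)\ge-2$ always. Summing \eqref{eq:share} gives
\[
2N\ge\frac{3\epsilon}{16}S_+-2S_-\ge\frac\epsilon8S_+-2 .
\]
Since $N\ge2$, we get $S_+\le24N/\epsilon$ and $S_-\le2N$. Thus
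\begin{align}\label{eq:total}
\sum_{t=1}^T\|\bal(t)\|_1\le\frac{26N}\epsilon .
\end{align}

\emph{Part (a): movement out of equilibrium.} Put
\[
W=1+\Big\lceil\frac{\log(NT)}{\log(1+\epsilon/32)}\Big\rceil\le\frac{C\log(NT)}\epsilon .
\]
Suppose that $t\le T-W+1$ and that $\bx(t)$ is not an $(\epsilon,k)$-equilibrium. Let $I$ be a set of $k$ agents with regret above $\epsilon$ at $\bx(t)$. We claim that
\begin{align}\label{eq:window}
\sum_{t'=t}^{t+W-1}\|\bal(t')\|>\lambda .
\end{align}
Suppose not. Then every active agent succeeds in each of these $W$ phases. By \eqref{eq:stab}, each regret stays within $\epsilon/8$ of its value at $\bx(t)$, so the members of $I$ are active throughout. After $W-1$ successes their step sizes equal $k^{-1/2}$. Hence $\|\bal(t+W-1)\|\ge1>\lambda$, a contradiction.

All steps are at most $k^{-1/2}$. So \eqref{eq:window} and the Cauchy--Schwarz inequality give
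\[
\sum_{t'=t}^{t+W-1}\|\bal(t')\|_1\ge\sqrt k\sum_{t'=t}^{t+W-1}\|\bal(t')\|^2\ge\frac{\lambda^2\sqrt k}W .
\]
Going from left to right, cover the non-equilibrium phases $t\le T-W+1$ by disjoint windows of length $W$, each starting at such a phase. By \eqref{eq:total}, there are at most $26NW/(\epsilon\lambda^2\sqrt k)$ windows. The number of non-equilibrium phases is therefore at most
\[
W+\frac{26NW^2}{\epsilon\lambda^2\sqrt k}.
\]
Substituting $\lambda^2=\epsilon^3/(8192m)$ proves (a).
\end{IEEEproof}

\subsection{Comparison of the Two Information Settings}
For given $N,m,\epsilon,k$, let $T_{\rm com}$ be the least number of rounds within which some communication-based procedure proposes an $(\epsilon,k)$-equilibrium, with probability at least $1/2$, in every game satisfying Assumption~\ref{as:fin}. Define $T_{\rm pay}$ in the same way for payoff-based procedures with common random numbers.

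\begin{cor}\label{cor}
Fix $\epsilon\in(0,\epsilon_0]$. Suppose either that $m\ge2$ is fixed and $1\le k\le\epsilon_0N/\log^2N$, or that $m=2\lceil\log^2N\rceil$ and $1\le k\le\epsilon_0N$. Then, as $N\to\infty$, uniformly in $k$,
\[
\frac{N^{1-o(1)}}{\sqrt k}\le T_{\rm com}\le T_{\rm pay}\le\frac{Cm^2\log^3N}{\epsilon^9}\cdot\frac N{\sqrt k}.
\]
If $k\ge N^{1-o(1)}$, then $N^{1+o(1)}/\sqrt k$ rounds also suffice without common random numbers.
\end{cor}
\begin{IEEEproof}
The lower bound is Theorem~\ref{th:lower} with $d=1$ or $d=\lceil\log^2N\rceil$. For the upper bounds, apply Theorem~\ref{th:upper} with $T=N^2$ and $p=1/2$. Once $N$ is sufficiently large, its bounds are smaller than $T$. Each phase begins with the play of $\bx(t)$ and lasts at most $2\ell\le Cm\epsilon^{-3}\log N$ rounds.
\end{IEEEproof}

\section{Application to Unconstrained Optimization}\label{sec:cont}
We return to problem \eqref{eq:opt} on $\R^N$. The analysis in \cite{Tat} uses a bounded and coordinate-wise Lipschitz gradient, coercivity, and linear growth of the utilities. To study the dependence on $N$ we normalize these conditions. Our growth bound involves only the agent's own action, which is more restrictive than the one in \cite{Tat}.

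\begin{assumption}\label{as:cont}
The action sets are $A_i=\R$. The utilities and the potential $\phi$ are continuously differentiable, and $-\phi$ is coercive. For all $i$, $\ba$, and $\ba'$,
\[
|\partial_i\phi(\ba)|\le1,\qquad |\partial_i\phi(\ba)-\partial_i\phi(\ba')|\le\|\ba-\ba'\|,
\]
\[
|U_i(\ba)|\le1+|a_i|,\qquad \phi(\ba)-\phi(\boldsymbol0)\le N.
\]
\end{assumption}

In this section a communication-based procedure proposes joint actions, and its answers also contain all derivatives of the utilities at the queried points. This includes the push-sum algorithm of \cite{Tat} on any sequence of graphs. The payoff-based algorithm of \cite{Tat}, with constant parameters and started at the origin, is
\begin{align}\label{eq:gauss}
\ba(t)=\bmu(t)+\sigma\bxi(t),\qquad
\mu_i(t+1)=\mu_i(t)+\gamma\,\frac{U_i(\ba(t))\,\xi_i(t)}\sigma,\qquad \bmu(1)=\boldsymbol0,
\end{align}
where the $\xi_i(t)$ are independent standard Gaussian variables.

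\begin{thm}\label{th:cont}
There are absolute constants $C_0,c_0>0$ with the following properties.
\begin{enumerate}[(a)]
\item Let Assumption~\ref{as:cont} hold and let $\epsilon\in(0,1]$. With $T=\lceil C_0\sqrt N\epsilon^{-10}\rceil$, $\sigma=\epsilon/2$, and $\gamma=8/(\epsilon^2T)$, the rule \eqref{eq:gauss} satisfies
\[
\frac1T\sum_{t=1}^T\frac{\E\|\nabla\phi(\ba(t))\|^2}N\le\epsilon^2 .
\]
\item Let $N$ be large and let $1\le k\le\epsilon_0N/\log^2N$ be an integer. There is a random $C^\infty$ game satisfying Assumption~\ref{as:cont} with the following property. For every communication-based procedure, with probability at least $1-1/N$, all joint actions queried or proposed in rounds $t\le T_k$ satisfy $\|\nabla\phi(\ba)\|^2\ge c_0k$.
\end{enumerate}
\end{thm}

\begin{rem}
Take $k=\lfloor\epsilon_0N/\log^2N\rfloor$ in (b). Then a root mean square partial derivative below $c/\log N$ requires $N^{1/2-o(1)}$ rounds. Hence no procedure attains the guarantee in (a) within $N^\kappa\,\mathrm{poly}(1/\epsilon)$ rounds for any $\kappa<1/2$.
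\end{rem}

\begin{IEEEproof}
\emph{Part (a).} We combine the usual analysis of non-convex stochastic gradient methods \cite{GL} with (P3). Let $\phi_\sigma(\bmu)=\E\phi(\bmu+\sigma\bxi)$. Its partial derivatives are bounded by $1$, and its gradient is $\sqrt N$-Lipschitz. Also $\sup\phi_\sigma-\phi_\sigma(\boldsymbol0)\le N+N\sigma\le2N$.

Put $Y_i(t)=U_i(\ba(t))\xi_i(t)/\sigma$. Conditionally on the past, Gaussian integration by parts shows that $Y_i(t)$ has mean $\partial_i\phi_\sigma(\bmu(t))$. By the growth bound, its conditional second moment is at most
\[
\frac{3(1+\mu_i(t)^2+3\sigma^2)}{\sigma^2}\le\frac{24(1+\mu_i(t)^2)}{\epsilon^2}.
\]
Let $H=\max_{i,\,t\le T}\E\mu_i(t)^2$, which is finite. Splitting $\mu_i(t)$ into its drift and its martingale part gives
\[
H\le2(\gamma T)^2+48\gamma^2T\epsilon^{-2}(1+H).
\]
If $C_0$ is large, the coefficient of $1+H$ is at most $1/2$. Then $1+H\le C\epsilon^{-4}$, and so $\E Y_i(t)^2\le C\epsilon^{-6}$. By smoothness,
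\[
\E\phi_\sigma(\bmu(t+1))\ge\E\phi_\sigma(\bmu(t))+\gamma\,\E\|\nabla\phi_\sigma(\bmu(t))\|^2-C\gamma^2N^{3/2}\epsilon^{-6}.
\]
Summing over $t$, and taking $C_0$ large, we get
\[
\frac1{NT}\sum_{t=1}^T\E\|\nabla\phi_\sigma(\bmu(t))\|^2\le\frac2{\gamma T}+C\gamma\sqrt N\epsilon^{-6}\le\frac{\epsilon^2}2 .
\]
Finally, (P3) applied to each $\partial_i\phi$ gives
\[
\E\|\nabla\phi(\ba(t))\|^2\le\E\|\nabla\phi_\sigma(\bmu(t))\|^2+N\sigma^2 .
\]
This proves (a).

\emph{Part (b).} Use the construction of Section~\ref{subsec:game} with $d=1$, and write $\phi_0$ for the potential in \eqref{eq:game}. Fix a smooth odd function $\rho:\R\to[-1,1]$ with $0\le\rho'\le1$, bounded $\rho''$, and $\rho(y)=y$ for $|y|\le1/2$. It acts on vectors coordinate by coordinate. Fix a smooth even convex function $w$ with $w=0$ on $[-1/4,1/4]$ and $w'=2$ on $[1/2,\infty)$. For a small absolute constant $c_1>0$, put
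\begin{align*}
\phi(\ba)&=c_1\Big[\phi_0(\rho(\ba))-\sum_iw(a_i)\Big],\\
U_i(\ba)&=c_1\big[\phi_0(\rho(\ba))-\phi_0(0,\rho(a_{-i}))-w(a_i)\big].
\end{align*}
This is a potential game, and $-\phi$ is coercive. With $g_i=(\partial_i\phi_0)(\rho(\ba))$ we have
\[
\partial_i\phi(\ba)=c_1\pi_i,\qquad \pi_i=\rho'(a_i)g_i-w'(a_i).
\]
By \eqref{eq:gb}, $|g_i|\le1$, and $g_i$ is a Lipschitz function of $\ba$ with constant $CK^3\sqrt n/\tau\le C$. Also $|U_i(\ba)|\le c_1(1+2|a_i|)$ and $\phi(\ba)-\phi(\boldsymbol0)\le c_1N$. So Assumption~\ref{as:cont} holds when $c_1$ is small.

The answer to a query $\ba$ can be computed from the answer of the oracle in Lemma~\ref{lem:hide} at $\rho(\ba)$. Hence, with probability at least $1-1/N$, every point queried or proposed in the first $M\ge T_k$ rounds satisfies $|z_M(\rho(\ba))|\le1/2$. Fix such a point, and take the team $I$ given by \eqref{eq:team} at $\rho(\ba)$. We claim that
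\begin{align}\label{eq:pi}
g_i\,\rho(a_i)\ge\frac{|g_i|}4-2|\pi_i| .
\end{align}
If $|a_i|>1/4$ and $g_ia_i\ge0$, the left side is at least $|g_i|/4$. In the remaining cases it suffices to show $|\pi_i|\ge|g_i|$, since the left side is at least $-|g_i|$. If $|a_i|\le1/4$, then $\pi_i=g_i$. If $g_ia_i<0$, then $|\pi_i|=\rho'(a_i)|g_i|+|w'(a_i)|$, and either $\rho'(a_i)=1$ or $|w'(a_i)|=2$. This proves \eqref{eq:pi}.

Summing \eqref{eq:pi} over $I$ and using \eqref{eq:team}, we get for large $N$
\[
2\sum_{i\in I}|\pi_i|\ge\frac n{800}-\frac{6n}K\ge\frac n{1000}.
\]
The Cauchy--Schwarz inequality gives $\|\nabla\phi(\ba)\|^2\ge c_1^2n/2000^2\ge c_0k$.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
In finite potential games with bounded payoffs, and in the ranges of Corollary~\ref{cor}, it takes $N^{1\pm o(1)}/\sqrt k$ rounds in the worst case to leave fewer than $k$ agents with a deviation worth more than a fixed small amount. The growth with $N$ comes from the sequential structure of the game. Communication and parallel queries cannot remove it, and agents who see only their own payoffs, with a common clock and common random numbers, already attain it.

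Three questions remain. First, with two actions and fixed accuracy our lower bound covers $k$ only up to order $N/\log^2N$, and we do not know the complexity for $k$ proportional to $N$ in that case. Second, we do not know whether common random numbers are necessary for small $k$. Third, our bounds are asymptotic in $N$, and we have not determined the optimal dependence on $\epsilon$ and $m$ or the exact size of the factor $N^{o(1)}$.

\end{document}
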